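# Information Retained by One-Pass Compression of a Spiked Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cubic spiked tensor of order $d\ge3$, with random sign factors and fixed signal strength $\beta$. An arbitrary algorithm reads its entries once, in an order independent of the data, with a memory of $\rho$ bits per entry. Below an explicit value of $\rho$, we find the exact leading order of the largest information on the signal that can be kept: it is that of a tensor of strength $\beta\sqrt{1-4^{-\rho}}$. When the dimension and then the order tend to infinity, this gives the memory needed for recovery within a factor of two, and exactly if the storage is write-once.

## 1 Introduction

A tensor that is too large to be stored must be compressed while its entries are being produced. Lebeau [1] studies the simplest such procedure, which keeps a random fraction $\varepsilon$ of the entries. Under an independence heuristic, he finds that rank-one approximation then behaves as if $\beta$ were replaced by $\sqrt\varepsilon\,\beta$. He suggests that data-dependent rules, such as thresholding or quantization, might be far more economical. We address the question behind this suggestion: what can *any* procedure achieve with a given number of bits?

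Fix $d\ge3$ and $\beta>0$, and set $N=dn$ and $D=n^d$. Let $x=(x^{(1)},\dots,x^{(d)})$ be uniform on $\{\pm1\}^N$, with $x^{(\ell)}\in\{\pm1\}^n$, and let $X=x^{(1)}\otimes\dots\otimes x^{(d)}$. The observation is $\mathscr T=\beta X/\sqrt D+\mathscr N/\sqrt N$, where $\mathscr N$ has i.i.d. $\mathcal N(0,1)$ entries. We work with
$$Y=\sqrt N\,\mathscr T=\sqrt s\,X+\mathscr N,\qquad s=\beta^2N/D,\qquad n\to+\infty .$$

**Definition 1.** A *one-pass algorithm of rate* $\rho$ reads the entries in an order that does not depend on the data. After each entry, it replaces its state by any measurable function of that state, the entry and its position. There are at most $2^{\rho D+o(D)}$ states. A random seed, independent of the data and known to the final user, is free. The algorithm is *write-once* if its state consists of a tape of at most $\rho D$ bits, to which it only appends, and of $o(D)$ bits of erasable memory.

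Write-once algorithms include adaptive puncturing, thresholding and quantization. General algorithms may also erase and recompress what they hold, with unlimited computation.

Our results involve the constants
$$q_*=(\mathrm e\,d\beta^2)^{-\frac1{d-2}},\qquad \kappa_*=\sup_{\lambda\ge q_*}\frac{\lambda q_*-\log\cosh\lambda}{1-\mathrm e^{-2\lambda}},$$
and the condition
$$\frac{\beta^2}2\left(1-4^{-\bar\rho}\right)<\kappa_*,\qquad \bar\rho=\begin{cases}2\rho&\text{for general algorithms,}\\ \rho&\text{for write-once algorithms.}\end{cases}\tag{1}$$
Under (1), the largest mutual information between $x$ and the final state is
$$\frac{\beta^2N}{2}\left(1-4^{-\rho}\right)+o(N),$$
and the spike can be neither estimated nor detected (Theorems 1 and 2). For $\beta^2>2\log2$ and $d\to+\infty$, the smallest write-once rate that allows recovery tends to
$$\rho_\star(\beta)=-\tfrac12\log_2\left(1-\frac{2\log2}{\beta^2}\right),$$
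and erasable memory saves at most a factor of two (Theorem 3).

The factor $1-4^{-\rho}$ is familiar from the compression of a noisy Gaussian signal [2]. For a rank-one signal it does not limit a general compressor, which can compute an estimate and store it in $N$ bits. The point is to show that a one-pass algorithm cannot exploit the rank-one structure.

The closest earlier result is due to Dudeja and Hsu [3]. They treat several passes over a stream of independent tensors, and at bounded total signal strength their memory bound is of order $n^{d-1}$. Memory bounds for other noisy learning problems appear in [4–7]. These works give exponents or orders of magnitude. Here the memory is of order $n^d$ and we seek the constant. The usual reduction to communication does not provide it, because it pays again for the whole memory at each checkpoint.

We count only the information that survives to a later time. Conditioning on an earlier and a later state is an idea of Braverman, Garg and Woodruff [8], and our predictor is a discrete analogue of the Föllmer drift [9]. We also use the truncation of large likelihoods from [4, 6], and the low-degree computation for tensors from [10].

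**Notations.** $\mathbb P$ is the law above, and $\mathbb Q$ is the law of pure noise, $Y=\mathscr N$. The symbol $\int f$ is the average of $f$ on $\{\pm1\}^N$, and $\hat f(S)=\int f\prod_{v\in S}x_v$. An entry $i\in[n]^d$ is identified with its $d$ coordinates in $[N]$, so that $\hat f(i)=\int fX_i$. The entries read before $i$ form $Y_{<i}$. Tensors are viewed as vectors with Euclidean norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. Information is measured in nats. Constants never depend on $n$.

## 2 Associated Likelihood Ratios

### 2.1 Snapshots of the Memory

We fix an arbitrary sequence of deterministic algorithms and reading orders. Limits proved for all such sequences hold uniformly in the seed.

Cut the stream into $K$ consecutive blocks $E_1,\dots,E_K$ of size $D/K+O(1)$, where $K$ is a large constant. Let $Y^t$ be the content of $E_t$, and let $M_t$ be the state after $t$ blocks. The initial state $M_0$ is constant. Any pair $(M_r,M_t)$ takes at most $2^{\bar\rho D+o(D)}$ values. In the write-once case, this is because the earlier tape is a prefix of the later one.

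For $0\le r\le t\le K$, put $E_{r,t}=E_{r+1}\cup\dots\cup E_t$ and
$$L_t(x)=\exp\sum_{i\in E_t}\left(\sqrt sX_iY_i-\frac s2\right),\qquad \Lambda_{r,t}(x)=\mathbb E_{\mathbb Q}\left[L_{r+1}(x)\cdots L_t(x)\mid M_r,M_t\right].$$
Since $\mathbb E_{\mathbb Q}(L_1\cdots L_K)^2=\mathrm e^{\beta^2N}$, every event $\mathcal B$ determined by $Y$ satisfies
$$\mathbb P(\mathcal B)^2\le \mathrm e^{\beta^2N}\,\mathbb Q(\mathcal B).\tag{2}$$

For $r\in[K]$, define the *snapshot* $V_{r,t}$ and its likelihood ratio $F_{r,t}=\mathbb E_{\mathbb Q}[L_1\cdots L_t\mid V_{r,t}]$ by
$$\begin{aligned}V_{r,t}&=M_t,&F_{r,t}&=\Lambda_{0,t}&&\text{if }t<r,\\ V_{r,t}&=(M_{r-1},Y^r,M_t),&F_{r,t}&=\Lambda_{0,r-1}\,L_r\,\Lambda_{r,t}&&\text{if }t\ge r.\end{aligned}\tag{3}$$
The factorization follows from the Markov property of the states. In all cases, $V_{r,t}$ is a function of $(V_{r,t-1},Y^t)$.

### 2.2 Prediction in Hindsight

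Let $\bar Y_i$ be $Y_i$ clipped to $[-\log n,\log n]$, so that $\mathbb P(\bar Y=Y)\to1$. For $i\in E_{0,t}$, define
$$m^t_i=\mathbb E_{\mathbb Q}\left[\bar Y_i\mid Y_{<i},M_t\right].$$
This measures what the later state $M_t$ still remembers about the entry $i$. By the Markov property, the restriction of $m^t$ to $E_r$ is a function of $V_{r,t}$.

**Lemma 1.** *For $0\le r\le t\le K$,*
$$\log\Lambda_{r,t}(x)\le\frac s2\sum_{i\in E_{r,t}}(m_i^t)^2+\sqrt s\sum_{i\in E_{r,t}}m_i^t\,(X_i-\sqrt sY_i)+o_{\mathbb P}(N).$$

*Proof.* Write $m=m^t$, $L=L_{r+1}\cdots L_t$ and
$$\Xi=\prod_{i\in E_{r,t}}\left(1+\sqrt sX_i(\bar Y_i-m_i)\right).$$
For large $n$ all factors are positive. For fixed $x$, each has $\mathbb Q$-mean one given $(Y_{<i},M_t)$. Hence $\mathbb E_{\mathbb Q}[\Xi\mid Y^1,\dots,Y^r,M_t]=1$, and
$$\mathbb E_{\mathbb P}\left[\Lambda_{r,t}\,\Xi/L\right]=\int\mathbb E_{\mathbb Q}\left[L_1\cdots L_r\,\Lambda_{r,t}\,\Xi\right]=\int\mathbb E_{\mathbb Q}\left[L_1\cdots L_r\,\Lambda_{r,t}\right]=1.$$
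Markov's inequality gives $\log\Lambda_{r,t}\le\log L-\log\Xi+o_{\mathbb P}(N)$. On the event $\bar Y=Y$, a second-order expansion yields
$$\log L-\log\Xi=\sum_{i\in E_{r,t}}\left[\sqrt sX_im_i-\frac s2+\frac s2(Y_i-m_i)^2\right]+O(Ds^{3/2}\log^3n).$$
The error is $o(N)$. The summand equals $\frac s2m_i^2+\sqrt s\,m_i(X_i-\sqrt sY_i)+\frac s2(Y_i^2-1)$, and the last terms add up to $o_{\mathbb P}(N)$. ∎

The first sum in Lemma 1 is controlled by the size of the memory.

**Lemma 2.** *For $1\le r\le t\le K$,*
$$\sum_{E_{0,t}}(m_i^t)^2\le(1-4^{-\rho})D+o_{\mathbb P}(D),$$
$$\sum_{E_{0,r-1}}(m_i^{r-1})^2+\sum_{E_{r,t}}(m_i^t)^2\le(1-4^{-\bar\rho})D+o_{\mathbb P}(D).$$

*Proof.* We prove the second bound. The first is identical, with one state in place of two. Let $m\in\mathbb R^D$ equal $m^{r-1}$ on $E_{0,r-1}$, $m^t$ on $E_{r,t}$, and $0$ elsewhere.

Each possible value of $(M_{r-1},M_t)$ defines a map $\phi$ such that $\phi_i(Y)$ depends only on $Y_{<i}$, and $m=\phi(Y)$ for the value that occurs. By Fubini's theorem, $y\mapsto y-\phi(y)$ preserves Lebesgue measure. A ball of radius $\sqrt{vD}$ has volume at most $(2\pi\mathrm ev)^{D/2}$. Therefore
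$$\mathbb Q\left(|Y|^2\ge(1-\delta)D,\ |Y-\phi(Y)|^2\le vD\right)\le(\mathrm e^\delta v)^{D/2}.$$
Take $v=4^{-\bar\rho}\mathrm e^{-2\delta}$, sum over the $2^{\bar\rho D+o(D)}$ maps, and apply (2). As $|Y|^2=D+o_{\mathbb P}(D)$ and $\delta>0$ is arbitrary,
$$|Y-m|^2\ge4^{-\bar\rho}D-o_{\mathbb P}(D).$$

Next, $\langle m,\bar Y-m\rangle$ is the sum of two $\mathbb Q$-martingales, for the filtrations enlarged by $M_{r-1}$ and by $M_t$. Their increments are at most $2\log^2n$ in absolute value. Azuma's inequality and (2) give $\langle m,Y-m\rangle=o_{\mathbb P}(D)$. We conclude with the identity $|m|^2=|Y|^2-|Y-m|^2-2\langle m,Y-m\rangle$. ∎

The second sum in Lemma 1 is large only if a snapshot predicts $X$ on $E_r$ better than the entrywise estimate $\sqrt sY$ does. The next section rules this out.

## 3 Fourier Analysis of the Posterior

Fix $0<\kappa<\kappa_*$ and $r\in[K]$. Define the truncated likelihood ratios
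$$f_0=1,\qquad f_t^+=f_{t-1}L_t,\qquad f_t=\mathbb E_{\mathbb Q}[f_t^+\mid V_{r,t}]\;\mathbf 1\{F_{r,t}\le\mathrm e^{\kappa N}\}.$$
By induction $f_t\le F_{r,t}$, so $0\le f_t\le\mathrm e^{\kappa N}$. Let
$$\mathcal A_{r,t}=\{F_{r,u}(x)\le\mathrm e^{\kappa N}\text{ for all }u\le t\}.$$
A second induction shows that every nonnegative function $g$ of $(x,V_{r,t-1},Y^t)$ satisfies
$$\mathbb E_{\mathbb P}\left[g\,\mathbf 1_{\mathcal A_{r,t-1}}\right]=\mathbb E_{\mathbb Q}\int f_t^+g.\tag{4}$$

### 3.1 Low-Order Fourier Weights

**Proposition 1.** *If $K$ is large enough in terms of $d,\beta,\kappa$, then for all $t\in[K]$ and $p\ge0$,*
$$\mathbb E_{\mathbb Q}\left(\int f_t^+\right)^2\le1+o(1),\qquad W_p:=\mathbb E_{\mathbb Q}\sum_{|S|=p}\widehat{f_t^+}(S)^2\le Cn^{p/d}.$$

*Proof.* For a kernel $H(x,x')$, put $[f,H]=\mathbb E_{\mathbb Q}\iint f(x)f(x')H(x,x')$. Write $H\succeq0$ if $H$ is a nonnegative combination of the kernels $\prod_{v\in S}x_vx'_v$. This class is closed under products, and $H\succeq0$ implies $[f,H]\ge0$. Set
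$$R_\ell=\langle x^{(\ell)},x'^{(\ell)}\rangle,\qquad w_t=\sum_{i\in E_t}X_iX_i',\qquad w=\sum_tw_t=\prod_\ell R_\ell .$$

Since $\kappa<\kappa_*$, there are $0<q<q_*$ and $\lambda\ge q$ such that
$$\log\cosh\lambda+\kappa(1-\mathrm e^{-2\lambda})\le\lambda q.\tag{5}$$
Let $J$ be the largest even integer not exceeding $q^2n$. The polynomial $\exp_J(y)=\sum_{p\le J}y^p/p!$ is positive on $\mathbb R$. For $\theta\in\{0,n^{-1/d}\}$, define
$$H^\theta=\prod_{v\in[N]}(1+\theta x_vx_v'),\qquad H_t=H^\theta\exp_J\Big(s\sum_{u>t}w_u\Big).$$
Then $H_t\ge0$ and $H_t\succeq H^\theta\succeq1$. Also $[f,H^\theta]=\mathbb E_{\mathbb Q}\sum_S\theta^{|S|}\hat f(S)^2$. It thus suffices to show that $[f_t^+,H_t]$ is bounded, and is at most $1+o(1)$ when $\theta=0$.

*Initial value.* Under the weight $H^\theta$, the $R_\ell$ are independent sums of $n$ independent signs of mean $\theta$. The Taylor coefficients of $\cosh y+\theta\sinh y$ are at most those of $\mathrm e^{\theta y+y^2/2}$. So the $p$-th moment of $R_\ell$ is at most that of $\mathcal N(n\theta,n)$, hence at most $(n\theta+\sqrt{np})^p$. This gives
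$$[1,H_0]\le\sum_{p\le J}\frac{(\beta^2N)^p}{p!}\left(\theta+\sqrt{p/n}\right)^{dp}.$$
Choose $B$ with $\xi:=(1+1/B)^d(q/q_*)^{d-2}<1$. A term with $\sqrt{p/n}>B\theta$ is at most $\xi^p$, because $p!\ge(p/\mathrm e)^p$ and $p\le q^2n$. The other terms add up to at most $\exp(d\beta^2(1+B)^d)$. Thus $[1,H_0]=O(1)$. When $\theta=0$, each term with $p\ge1$ tends to zero, so $[1,H_0]\le1+o(1)$.

*One step.* Truncation decreases $[\cdot,H_t]$ because $H_t\ge0$. Conditional expectation decreases it because $H_t\succeq0$. Hence
$$[f_t,H_t]\le[f_t^+,H_t]=[f_{t-1},H_t\,\mathrm e^{sw_t}].$$
With $a=s\sum_{u>t}w_u$ and $b=sw_t$, we have
$$\exp_J(a)\,\mathrm e^b-\exp_J(a+b)=\int_0^1b\,\frac{(a+yb)^J}{J!}\,\mathrm e^{(1-y)b}\,\mathrm dy\ \preceq\ b\,\mathrm e^b\,\frac{(sw)^J}{J!}.$$
Since $J$ is even, we may now bound $H^\theta b\,\mathrm e^b$ pointwise and obtain
$$[f_t^+,H_t]\le[f_{t-1},H_{t-1}]+\mathrm e^{\theta N+2s|E_t|}\,\frac{(\beta^2N)^J}{J!}\,[f_{t-1},(w/D)^J].\tag{6}$$

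*The remainder.* Let $f=f_{t-1}$ and $Z=\int f$. By induction on $t$, we may assume $\mathbb E_{\mathbb Q}Z^2\le[f,H_{t-1}]=O(1)$. Put $y=\frac1N\sum_\ell|R_\ell|$. The AM–GM inequality and the bound $dJ\le\lambda qN$ give
$$(w/D)^J\le y^{dJ}\le q^{dJ}\left(1+\mathrm e^{\lambda N(y-q)}\right).$$
Moreover, $\mathrm e^{\lambda Ny}\le\prod_\ell2\cosh(\lambda R_\ell)\preceq2^d\mathrm e^{\lambda\sum_\ell R_\ell}$.

Bonami's inequality [11] states that $\sum_S\tau^{|S|}\hat f(S)^2\le(\int|f|^{1+\tau})^{2/(1+\tau)}$ for $\tau\in[0,1]$. We apply it with $\tau=\tanh\lambda$, for which $2\tau/(1+\tau)=1-\mathrm e^{-2\lambda}$. Using $f\le\mathrm e^{\kappa N}$ and (5),
$$\iint f(x)f(x')\,\mathrm e^{\lambda\sum_\ell R_\ell}=(\cosh\lambda)^N\sum_S\tau^{|S|}\hat f(S)^2\le\mathrm e^{\lambda qN}(1+Z^2).$$
Thus $[f,(w/D)^J]=O(q^{dJ})$. Finally,
$$\frac{(\beta^2Nq^d)^J}{J!}\le\left((q/q_*)^{d-2}+o(1)\right)^J\le\mathrm e^{-cN},$$
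where $c>0$ does not depend on $K$. If $K>2\beta^2/c$, the last term of (6) tends to zero. Iterating (6) gives $[f_t^+,H_t]\le[1,H_0]+o(1)$. ∎

### 3.2 Posterior Fluctuations on a Block

**Proposition 2.** *Let $K$ be as in Proposition 1 and let $t\ge r$. If $v$ is a function of $V_{r,t}$, is supported on $E_r$ and satisfies $|v|\le1$, then*
$$\mathbb E_{\mathbb P}\left[\langle v,X-\sqrt sY\rangle^2\,\mathbf 1_{\mathcal A_{r,t-1}}\right]=O(n^{5/6}).$$

*Proof.* All expectations below are under $\mathbb Q$. Let $\Pi$ be the coordinate projection on $E_r$. Put $\eta_t=0$ for $t<r$ and $\eta_t=\sqrt s\,\Pi Y$ for $t\ge r$. Define
$$\Gamma_t=\Pi\left(\int f_t\,(X-\eta_t)(X-\eta_t)^\top\right)\Pi,$$
and define $\Gamma_t^+$ in the same way with $f_t^+$. By (4), it suffices to prove $\mathbb E\|\Gamma_t^+\|=O(n^{5/6})$ for all $t\in[K]$.

We have $\Gamma_0=\Pi$. Since $\eta_t$ is a function of $V_{r,t}$, positivity and Jensen's inequality give $\mathbb E\|\Gamma_t\|\le\mathbb E\|\Gamma_t^+\|$. The mean of $\Gamma_t^+$ over $Y^t$ is $\Gamma_{t-1}$ if $t\ne r$, and $(1-s)^2\Gamma_{t-1}+s\,\Pi\int f_{t-1}$ if $t=r$. As $K$ is constant, it remains to bound the fluctuation of $\Gamma_t^+$ around this mean by $O(n^{5/6})$.

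We use the Maurey–Pisier inequality [12]. For a smooth map $\Psi$ into a finite-dimensional normed space, and independent standard Gaussian vectors $G',G$, it reads
$$\mathbb E\|\Psi(G')-\mathbb E\Psi(G')\|\le\tfrac\pi2\,\mathbb E\|\mathrm d\Psi(G')[G]\|.$$
Here $G'=Y^t$, and we extend $G$ by zero outside $E_t$. Write $f=f_t^+$ and $\eta=\eta_t$. The derivative of $\Gamma_t^+$ in the direction $G$ is
$$\Pi\left(A-a\eta^\top-\eta a^\top+\alpha\,\eta\eta^\top\right)\Pi,$$
where
$$\alpha=\sqrt s\int f\,\langle G,X\rangle,\qquad a=\sqrt s\int f\,\big(\langle G,X\rangle X-G\big),$$
$$A=\sqrt s\int f\,\big(\langle G,X\rangle XX^\top-GX^\top-XG^\top\big).$$
This formula also holds for $t\neq r$, because then $\Pi G=0$.

Recall that $s=O(n^{1-d})$ and $d\ge3$. By Proposition 1,
$$\mathbb E\alpha^2\le sW_d=O(n^{-1}),$$
$$\mathbb E|a|^2\le s\sum_{i\ne k}\mathbb E\hat f(i\triangle k)^2\le s\sum_{p=1}^d2^pn^{d-p}W_{2p}=O(n^{2/3}).$$
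Since $\mathbb E|\eta|^4=O(n^2)$, the three terms containing $\eta$ have expected norm $O(n^{5/6})$.

We turn to $A$. With $b_i=\hat f(i)$,
$$A_{ij}=\sqrt s\Big(\sum_kG_k\,\hat f(i\triangle j\triangle k)-G_ib_j-b_iG_j\Big).$$
In each mode $\ell$, the triple $(i,j,k)$ has exactly one of four types:

1. $i_\ell=j_\ell$;
2. $i_\ell,j_\ell,k_\ell$ are distinct;
3. $k_\ell=i_\ell\ne j_\ell$;
4. $k_\ell=j_\ell\ne i_\ell$.

Split the sum over $k$ into $4^d$ matrices accordingly. There are three cases.

*Exactly $p\ge1$ modes have type 1 or 2.* The matrix is $I\otimes A'$, where the identity acts on the modes of type 1. Let $p'\le p$ be the number of modes of type 2. The sets $i\triangle j\triangle k$ have size $d+2p'$, and each occurs $O(n^{d-p})$ times in $A'$. Hence
$$\mathbb E\|A'\|_{\mathrm F}^2=O(s\,n^{d-p}\,W_{d+2p'})=O(n^{2-p+2p/d})=O(n^{5/3}).$$

*All modes have type 3, or all have type 4.* In the first case, we combine the matrix with the term $-\sqrt sG_ib_j$. Only the entries with $i_\ell=j_\ell$ for some $\ell$ remain. Their expected squared Frobenius norm is at most $s\,dn^{d-1}W_d=O(n)$. The second case is the transpose of the first.

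*The modes of type 3 form a proper nonempty subset $\mathcal I$, and the others have type 4.* The entries are
$$\sqrt s\;G_{(i_{\mathcal I},\,j_{\mathcal I^c})}\,b_{(j_{\mathcal I},\,i_{\mathcal I^c})}\prod_\ell\mathbf 1\{i_\ell\ne j_\ell\}.$$
Each indicator removes a block diagonal, and so at most doubles the operator norm. Unfold all tensors with rows indexed by the modes in $\mathcal I$. Without the indicators, the bilinear form at unit tensors $u,u'$ is
$$\sqrt s\,\operatorname{tr}(u^\top G\,u'^\top b)\le\sqrt s\,\|G\|\,|b|.$$
The standard bound on Gaussian matrices gives $\mathbb E\|G\|\le2n^{(d-1)/2}$, since setting entries to zero cannot increase the expected norm. As $G$ and $b$ are independent, the expected norm of this matrix is $O(\sqrt{W_d})=O(\sqrt n)$.

Altogether $\mathbb E\|A\|=O(n^{5/6})$, as required. ∎

## 4 Asymptotic Spike Recovery

### 4.1 A Limit for All Algorithms

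From now on, $M$ denotes the final state together with the seed.

**Theorem 1.** *Let $d\ge3$ and $\beta>0$, and consider a one-pass algorithm of rate $\rho$ satisfying (1). As $n\to+\infty$:*

1. *$I(x;M)\le\frac{\beta^2N}2(1-4^{-\rho})+o(N)$;*
2. *the total variation distance between the laws of $M$ under $\mathbb P$ and $\mathbb Q$ tends to zero;*
3. *for every $\ell$ and every unit vector $u=u(M)$, we have $\mathbb E_{\mathbb P}\langle u,x^{(\ell)}\rangle^2/n\to0$.*

*Proof.* Fix $\kappa$ strictly between the two sides of (1). Take $K$ large enough for Proposition 1 and such that
$$\frac{\beta^2}2\left(1-4^{-\bar\rho}+\frac1K\right)<\kappa.$$
We show by induction on $t$ that $\mathbb P(\mathcal A_{r,t})\to1$ for all $r\in[K]$, and that
$$\log\Lambda_{r,t}\le\frac s2\sum_{E_{r,t}}(m_i^t)^2+o_{\mathbb P}(N)\qquad(0\le r\le t).\tag{7}$$
Both statements are trivial for $t=0$. Assume that they hold at all times before $t$.

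For $1\le r\le t$, apply Proposition 2 to the restriction of $m^t/(\sqrt D\log n)$ to $E_r$. Since $\mathbb P(\mathcal A_{r,t-1})\to1$,
$$\sqrt s\sum_{i\in E_r}m_i^t(X_i-\sqrt sY_i)=O_{\mathbb P}(n^{11/12}\log n)=o_{\mathbb P}(N).$$
Lemma 1 now gives (7) at time $t$. We also have $\log L_r=\beta^2N/(2K)+o_{\mathbb P}(N)$. Inserting these bounds in (3) and using Lemma 2, we get, for every $r\in[K]$,
$$\log F_{r,t}\le\frac{\beta^2N}2\left(1-4^{-\bar\rho}+\frac1K\right)+o_{\mathbb P}(N).$$
Hence $\mathbb P(\mathcal A_{r,t})\to1$, which completes the induction.

For the first claim, $I(x;M_K)\le\mathbb E_{\mathbb P}\log\Lambda_{0,K}$. By (7) and Lemma 2,
$$\log\Lambda_{0,K}\le\frac{\beta^2N}2(1-4^{-\rho})+o_{\mathbb P}(N).$$
This bound passes to the expectation, because $\mathbb E_{\mathbb P}\Lambda_{0,K}\le\mathrm e^{\beta^2N}$ implies $\mathbb E_{\mathbb P}(\log\Lambda_{0,K}-\beta^2N)_+\le1$.

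For the second claim, fix any $r$. By (4), $Z=\int f_K^+$ is the $\mathbb Q$-density of a part of mass $1-o(1)$ of the $\mathbb P$-law of $(V_{r,K-1},Y^K)$. Proposition 1 then gives $\mathbb E_{\mathbb Q}(Z-1)^2\to0$. The claim follows because $M_K$ is a function of this pair.

For the third claim, (4) and the Cauchy–Schwarz inequality give
$$\mathbb E_{\mathbb P}\left[\langle u,x^{(\ell)}\rangle^2\,\mathbf 1_{\mathcal A_{r,K-1}}\right]\le1+\sqrt{2W_2}=o(n).$$
The complementary event also contributes $o(n)$. ∎

### 4.2 An Optimal Algorithm

The matching procedure is the classical simulation of a noisy channel with shared randomness [13].

**Lemma 3.** *Let $0<c<1-4^{-\rho}$. For any reading order, some write-once algorithm of rate $\rho$ yields a tensor $\tilde Y=\tilde Y(M)$ with the following property. Up to $o(1)$ in total variation, $(x,\tilde Y)$ is distributed as $(x,\sqrt{cs}\,X+\mathscr N)$ under $\mathbb P$, and $\tilde Y$ is distributed as $\mathscr N$ under $\mathbb Q$.*

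*Proof.* Write $c=1-4^{-\rho'}$ and fix $\rho''\in(\rho',\rho)$. Process the stream in groups of $n$ entries. Hold the current group $y$ in the erasable memory, clipped at $\pm\log n$ and rounded to multiples of $1/D$.

Let $h_y$ be the density of $\mathcal N(\sqrt c\,y,(1-c)I)$ with respect to $\mathcal N(0,I)$. For each group, the seed provides $2^{\lfloor\rho n\rfloor}$ independent standard Gaussian vectors. Accept a vector $z$ with probability
$$2^{-\rho''n}\,h_y(z)\,\mathbf 1\{h_y(z)\le2^{\rho''n}\},$$
and append the index of the first accepted vector, or an arbitrary index if there is none.

For $z=\sqrt c\,y+\sqrt{1-c}\,g$ with $g$ standard Gaussian,
$$\log h_y(z)=\rho'n\log2+\tfrac12(|z|^2-|g|^2).$$
Both $|z|^2/n$ and $|g|^2/n$ concentrate exponentially around $1$. So $h_y(z)\le2^{\rho''n}$ except with exponentially small probability. Up to an exponentially small error per group, some vector is therefore accepted and has law $\mathcal N(\sqrt c\,y,(1-c)I)$. Clipping and rounding change the joint law of all groups by $o(1)$. ∎

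**Theorem 2.** *Let $d\ge3$, $\beta>0$ and $\rho>0$, and fix any reading orders. Consider either the general or the write-once algorithms of rate $\rho$, and assume the corresponding condition (1). Then*
$$\sup_{\text{algorithms}}\ \limsup_{n\to+\infty}\frac{I(x;M)}N=\frac{\beta^2}2\left(1-4^{-\rho}\right).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, use Lemma 3. Let $\Delta$ be the relative entropy of $\sqrt{cs}\,X+\mathscr N$ with respect to $\mathscr N$. Then
$$I(x;\sqrt{cs}\,X+\mathscr N)=\tfrac12c\beta^2N-\Delta.\tag{8}$$
By Lemma 3 and the second claim of Theorem 1, the likelihood ratio of these two laws tends to $1$ in probability. Its mean under the spiked law is at most $\mathrm e^{\beta^2N}$. Hence $\Delta=o(N)$.

Since $x$ takes $2^N$ values, an $o(1)$ change in total variation alters the mutual information by $o(N)$. Thus $I(x;M)\ge\frac12c\beta^2N-o(N)$. Now let $c$ increase to $1-4^{-\rho}$. ∎

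### 4.3 Recovery vs. Memory Trade-Off

Say that an algorithm *recovers* the spike if some unit vector $u(M)$ satisfies $\liminf_n\mathbb E_{\mathbb P}\langle u,x^{(1)}\rangle^2/n>0$. For given reading orders, let $\rho_{\rm gen}$ and $\rho_{\rm wo}$ be the infima of the rates at which general and write-once algorithms do so.

**Theorem 3.** *Let $d\ge3$ and $\beta^2>2\log2$, and put $\rho_d=-\frac12\log_2(1-2\kappa_*/\beta^2)$. For any reading orders,*
$$\tfrac12\rho_d\le\rho_{\rm gen}\le\rho_{\rm wo},\qquad \rho_d\le\rho_{\rm wo}\le\rho_\star(\beta).$$
*For fixed $\beta$, we have $\rho_d\to\rho_\star(\beta)$ as $d\to+\infty$. Moreover, for every $d\ge3$ and $\beta^2\ge3$,*
$$\frac{(\mathrm ed)^{-\frac1{d-2}}}{8\log2}\;\beta^{-2-\frac2{d-2}}\le\rho_{\rm gen}\le\rho_{\rm wo}\le\frac{3^{\frac d{d-1}}}2\;\beta^{-2-\frac2{d-1}}.\tag{9}$$

*Proof.* Here $q_*<1$. The inequality $\lambda-\log\cosh\lambda\le(1-\mathrm e^{-2\lambda})\log2$ gives $\kappa_*\le\log2$, so $\rho_d$ is well defined. Condition (1) reads $\bar\rho<\rho_d$. Theorem 1 therefore gives $\rho_{\rm gen}\ge\rho_d/2$ and $\rho_{\rm wo}\ge\rho_d$.

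As $d\to+\infty$, we have $q_*\to1$. Hence $\liminf\kappa_*\ge\lambda-\log\cosh\lambda$ for every $\lambda\ge1$, and so $\kappa_*\to\log2$. For any $d$, the choice $\lambda=q_*$ gives $\kappa_*\ge q_*/4$. Together with $\rho_d\ge\kappa_*/(\beta^2\log2)$, this proves the first inequality in (9).

If $\rho>\rho_\star(\beta)$, apply Lemma 3 with $c\beta^2>2\log2$. The left side of (8) is at most $N\log2$, so $\Delta\ge(\frac12c\beta^2-\log2)N$.

By the I-MMSE relation [14], the derivative of $\Delta$ with respect to $cs$ is half the expected squared norm of the posterior mean of $X$. This derivative is nondecreasing. For a sample $x'$ from the posterior, we thus have $\Delta\le\frac12cs\,\mathbb E\langle X,X'\rangle$. It follows that
$$\frac{\mathbb E|\langle x^{(1)},x'^{(1)}\rangle|}n\ge\frac{\mathbb E\langle X,X'\rangle}D\ge1-\frac{2\log2}{c\beta^2}>0.$$
Hence $\rho_{\rm wo}\le\rho_\star(\beta)$.

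Finally, keep only a sub-tensor of side $\lceil\gamma n\rceil$, where $\gamma^{d-1}=3/\beta^2$. It follows the same model with squared signal strength at least $3$. Since $\rho_\star(\sqrt3)<\frac12$, its factors can be recovered with $\frac12\gamma^dD+o(D)$ bits. Padding the estimate with zeros gives the last inequality in (9). ∎

These results can be compared with puncturing. A fraction $\varepsilon$ of exact entries carries at most $\varepsilon\beta^2N/2$ nats about $x$. In the range (1), Theorem 2 shows that the best use of $\rho$ bits per entry corresponds to
$$\varepsilon=1-4^{-\rho}\le(2\log2)\,\rho.$$
In this range, one stored bit is thus worth at most about $1.39$ exact entries, however the rule depends on the data.

## 5 Conclusion and Perspectives

Below an explicit rate, no one-pass algorithm retains more information on a rank-one sign spike, to leading order, than a vector quantizer that ignores the tensor structure. As the order grows, this range extends to the recovery threshold for write-once storage, and to half of that threshold for erasable memory.

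Two gaps remain. The factor of two arises because the proof examines two states of the memory together, and we do not know whether erasing really helps. For fixed $d$, the exponents in (9) differ: when $d=3$ and $\beta^2\ge3$, the critical rate is only located between $\beta^{-4}/46$ and $2.6\,\beta^{-3}$. Our results also do not cover several passes, and the quantizer and estimator used for the upper bounds are not computationally efficient.

## References

[1] H. Lebeau. Performance of rank-one tensor approximation on incomplete data. arXiv:2504.07818, 2025.

[2] J. K. Wolf and J. Ziv. Transmission of noisy information to a noisy receiver with minimum distortion. *IEEE Trans. Inf. Theory*, 1970.

[3] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024. arXiv:2204.07526.

[4] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

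[5] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[6] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[7] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[8] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[9] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[10] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[11] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, Springer, 1986.

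[13] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*, 2002.

[14] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
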